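# Distributed Economic Dispatch Over Noisy Finite-Bit Links With Order-Optimal Linear Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quantized dispatch algorithms with linear convergence assume that every received bit is correct. This paper removes that assumption and determines the order of the best convergence exponent. The costs are strongly convex and smooth with known curvature bounds, the generators have capacity limits, and the network is a known, fixed, strongly connected digraph of diameter $D$. Each agent broadcasts $b\ge1$ bits per round. Each bit may be flipped with conditional probability up to a known $\varepsilon<1/2$, and errors on different links may be correlated. We develop a deterministic algorithm whose error is $O(2^{-Rt})$, in mean and almost surely, with an instance-dependent prefactor. For fixed $\varepsilon$ and condition number $\kappa$, the exponent $R$ is of order $\log(2bD)/D$, whatever the number of agents and their degrees. For $\kappa>1$, we prove on every such digraph that no algorithm guarantees an exponent of larger order, even with randomization and perfect links.**

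***Note to Practitioners*—In a dispatch scheme that accumulates quantized increments, one wrong bit can leave a permanent offset. This paper shows that recurring bit errors cost only a constant factor in the convergence exponent, without acknowledgments and even at hubs with many neighbors. The result concerns communication. The decoder uses exhaustive search, and the initial transient can be long.**

***Index Terms*—Distributed economic dispatch, directed network, linear convergence, lower bound, noisy channel, quantized communication.**

## I. Introduction

The economic dispatch problem (EDP) asks how a demand should be divided among generators of limited capacity at the least total cost. When the generators are numerous and scattered, they must solve it by exchanging messages with their neighbors. Distributed bisection [1] and dual gradient tracking [2] do so with real-valued messages.

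A digital link carries finitely many bits per round. Quantizers with an adjustable scale [3] overcome this restriction, and they preserve linear convergence in distributed optimization [4], [5]. On digraphs, Xiong *et al.* [6] obtained linear convergence with three quantization levels, and Rikos *et al.* [7] gave a zooming method with three-bit messages. For the EDP, Shi, Sun, and Mu [8, Theorem 2] state that a quantized push-pull method has error $O(\xi^t)$, for some $\xi<1$, when the number of levels is large enough. Their theorem is our starting point. More recently, Doostmohammadian and Pequito [9] gave a one-bit method for weight-balanced networks that reaches a neighborhood of the optimum.

These guarantees require the received bits to be correct. The decoders in [6] and [8] add up scaled increments, so one wrong symbol shifts the receiver's estimate forever. Robust gradient tracking [10] tolerates additive noise, but converges only to a neighborhood.

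Coding offers a remedy. Tree codes [11] and related anytime codes have been used for control and tracking [12], [13] and for averaging over erasure links [14]. Rajagopalan and Schulman [15] showed how to simulate any network protocol under independent noise, with a slowdown logarithmic in the maximum degree. For general protocols, a slowdown of order $\log n/\log\log n$ is unavoidable on a star with $n$ agents [16]. It is therefore natural to ask whether noise must also slow dispatch by a factor that grows with the network.

We show that it need not. The contributions are as follows.

- Under the network and cost assumptions of [8], with the topology and the curvature and noise bounds known, we prove exact linear convergence when bits are flipped with probability up to any $\varepsilon<1/2$ (Theorem 1). One bit per round suffices. The exponent depends on the network only through its diameter, so the degree factor of [15] disappears. The condition number slows the exponent only logarithmically, whereas the exponent guaranteed in [8] is $O(1/\kappa)$.
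- For fixed $\varepsilon<1/2$ and $\kappa>1$, we prove that this exponent has the optimal order on every strongly connected digraph and at every word length (Theorem 2 and Corollary 1). A similar dependence on the diameter is known for distributed selection [17]. The closest lower bounds concern the crossing of two monotone curves [18], [19]. They lose a factor that grows with the accuracy, and so do not bound a linear rate in terms of $D$.

Organization: Section II gives the model and basic facts. Section III develops the algorithm and proves the bounds. Section IV gives two examples, and Section V concludes.

Notations: $\log$ is the binary logarithm and $\ln$ the natural one. $\|\cdot\|_1$ is the 1-norm, and $\mathbb P$ and $\mathbb E$ denote probability and expectation. Constants in counts of symbols, bits, steps, and rounds are absolute. Constants in error bounds may depend on the instance, the network, and the parameters, but not on time.

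## II. Preliminaries

This section describes the network and the problem. It then records the facts about multipliers and geometry that the analysis uses.

### A. Graph Theory

Let $\mathcal G$ be a digraph on $n\ge2$ agents. Write $\operatorname{dist}(i,j)$ for the length of a shortest directed path from $i$ to $j$, $D$ for the largest such length, and $\Delta$ for the largest out-degree.

*Assumption 1:* $\mathcal G$ is strongly connected.

Fix one agent as the *root*. Shortest paths from the root form an *out-tree*, and shortest paths to it form an *in-tree*. Both have height at most $D$.

### B. Problem Formulation

The EDP is

$$\min_x\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n x_i=\sum_{i=1}^n d_i,\qquad x_i\in[x_i^{\min},x_i^{\max}].\tag{1}$$

Only agent $i$ knows its cost $f_i$, its demand $d_i$, and its finite limits.

*Assumption 2:* Each $f_i:\mathbb R\to\mathbb R$ is $\mu$-strongly convex with a $\nu$-Lipschitz gradient, and some feasible point satisfies all limits strictly.

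Let $x^*$ be the unique solution and $\kappa=\nu/\mu$.

In round $t=0,1,\dots$, agent $i$ produces an output $x_i(t)$ and broadcasts one word of $b$ bits. Each out-neighbor receives its own copy, possibly with flipped bits. The output and the word are measurable functions of the agent's data and of the words it received in earlier rounds. A randomized algorithm may also use random seeds, shared or private.

An algorithm may depend on $\mathcal G,b,\mu,\nu$ and the noise bound $\varepsilon$ below. The parameter conditions in [8] likewise use global network and curvature data. Local computation is exact and is not counted.

*Assumption 3:* There is $\varepsilon\in[0,1/2)$ such that each bit on each link is flipped with probability at most $\varepsilon$, conditionally on all earlier rounds and on the preceding bits of the same word on that link.

The noise may thus depend on the past and be correlated across links. The setting of [8] is $\varepsilon=0$. Put

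$$C=b(1-2\varepsilon)^2,\qquad C_+=\max\{1,C\}.$$

Up to an absolute factor, $C$ is the capacity per round of a link with independent flips of probability $\varepsilon$.

### C. Lagrange Multiplier Method

Let $\psi_i=(\nabla f_i)^{-1}$, whose difference quotients lie in $[1/\nu,1/\mu]$. Let $\phi_i(\lambda)$ be the projection of $\psi_i(\lambda)$ onto $[x_i^{\min},x_i^{\max}]$, and let $F(\lambda)=\sum_i(\phi_i(\lambda)-d_i)$.

*Lemma 1:* Under Assumption 2, $F$ has a zero $\lambda^*$, and every zero satisfies $x_i^*=\phi_i(\lambda^*)$ for all $i$. Moreover, $\sum_i|\phi_i(\lambda)-x_i^*|=|F(\lambda)|$ for all $\lambda$.

*Proof:* $F$ is continuous and takes both signs. At a zero, the point $(\phi_i(\lambda^*))_i$ is feasible and minimizes $\sum_i(f_i(x_i)-\lambda^*x_i)$ within the limits, so it is optimal. By monotonicity, the differences $\phi_i(\lambda)-\phi_i(\lambda^*)$ have a common sign, and their sum is $F(\lambda)$. □

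### D. Geometry of Scaled Estimates

We regard an estimate $y$ with scale $h>0$ as a point of the hyperbolic plane $\mathbb H=\mathbb R\times(0,\infty)$; see [20]. For $p=(y,h)$ and $r=(a,\sigma)$, the distance $d_{\mathbb H}$ is given by

$$\chi(p,r):=\cosh d_{\mathbb H}(p,r)=\frac{(y-a)^2+h^2+\sigma^2}{2h\sigma}.\tag{2}$$

The map $(u,v)\mapsto(y+hu,hv)$ is an isometry taking $(0,1)$ to $(y,h)$. A ball of radius $L$ has area $2\pi(\cosh L-1)$.

*Lemma 2:* The following hold.

(a) $|y-a|\le\sigma\chi(p,r)$.

(b) Applying one 1-Lipschitz function to both $y$ and $a$ does not increase $\chi$.

(c) For fixed $\sigma$, $\chi$ is jointly convex in $(y,h,a)$.

(d) Moving $p$ and $r$ by a total distance $s$ multiplies $\chi$ by at most $e^s$.

(e) If $p'$ is reached by moving a distance $\min\{L,d_{\mathbb H}(z,p)\}$ along the geodesic from $z$ to $p$, then $\chi(p',r)\le e^{-L}\chi(z,r)+\chi(p,r)$.

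*Proof:* Parts (a)–(c) follow from (2) and the convexity of $u^2/h$ for $h>0$. Part (d) follows from the triangle inequality and $\cosh(x+s)\le e^s\cosh x$.

For (e), we may assume $l=d_{\mathbb H}(z,p)>L$. By the hyperbolic law of cosines, $\chi(\cdot,r)$ along a unit-speed geodesic is a linear combination of $\cosh s$ and $\sinh s$. Hence

$$\chi(p',r)=\frac{\sinh(l-L)}{\sinh l}\chi(z,r)+\frac{\sinh L}{\sinh l}\chi(p,r).$$

The two coefficients are at most $e^{-L}$ and $1$. □

## III. Algorithm Development

This section first constructs the algorithm. It then proves the convergence rate and the matching lower bound.

### A. Algorithm Design

The parameters are

$$\begin{gathered}g=\lceil\sqrt C\rceil,\quad\Gamma=16^g,\quad m=4\lceil(g^2D)^{1/4}\rceil,\quad J=8m^2,\quad\eta=\frac1{648\kappa m^6},\\ \Lambda=\lceil\log_\Gamma(JD/\eta)\rceil,\quad B=12D+3\Lambda,\quad\zeta=\eta\Gamma^{-6D}.\end{gathered}\tag{3}$$

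Rounds are grouped into *steps* of equal length. The timetable is fixed in advance, so errors never disturb synchronization.

**1) Quantization rule.** Let $L=\ln(2e\Gamma^2)$. Let $\mathcal N$ be a maximal 1-separated subset of the closed ball of radius $L$ about $(0,1)$. Every point of the ball is within distance 1 of $\mathcal N$, and comparing areas gives $|\mathcal N|=O(\Gamma^2)$.

A sender *forwards* a sequence $p(\tau)\in\mathbb H$ as follows. It keeps a state $z(\tau)=(y,h)$, starting from a public point $z(0)=(0,\sigma_0)$. In step $\tau$, it computes the point $p'$ of Lemma 2(e) from $z(\tau)$ and $p(\tau)$. It then chooses a symbol $(u,v)\in\mathcal N$ such that

$$z(\tau+1)=(y+hu,hv)\tag{4}$$

is within distance 1 of $p'$, and sends this symbol with the code of Lemma 3. Before step $\tau$, the receiver estimates all $\tau$ earlier symbols afresh. It replays (4) with these estimates to obtain its decoded point $q(\tau)$.

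**2) Relaying and averaging.** To *relay* a sequence, the root forwards it, and every other agent forwards the points it decodes from its out-tree parent.

To *aggregate* points $p_i(\tau)$ with weights $\omega_i>0$, each agent $v$ forms

$$\bar p_v(\tau)=\frac{\omega_vp_v(\tau)+\sum_uW_uq_u(\tau)}{W_v},\qquad W_v=\omega_v+\sum_uW_u,\tag{5}$$

and forwards it to its in-tree parent. Here $u$ ranges over the in-tree children of $v$, and $q_u$ is the point decoded from $u$. Both coordinates are averaged.

A *static average* of numbers $a_i\in[-1,1]$ is an aggregation with fresh codes, $\sigma_0=1$, and $p_i(\tau)=(a_i,\Gamma^{-\tau})$. Its result is the first coordinate of the root's point.

A *layered average* handles $J$ numbers in $[0,1]$ per agent. Cut the in-tree at depths divisible by $\Lambda$ into pieces of height at most $\Lambda$, so that each link lies in one piece. Each piece runs a static average for $4\Lambda$ steps and clips the result to $[0,1]$. An agent $u$ on the lower cut of a piece enters the result for its own subtree, with weight $W_u$. The $J$ indices move upward in batches of $g$, with different layers working on different batches. This takes at most $4\Lambda(\lceil D/\Lambda\rceil+\lceil J/g\rceil)$ steps.

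**3) Identification of active limits.** The algorithm runs in epochs with $P=1,2,4,\dots$ phases, and each epoch starts afresh. Put $S=\lceil P^{1/3}\rceil$ and $A=2nS^2+1$. For $|j|\le S^2$, let $Z_{ij}$ be the integer nearest to $S(\phi_i(j/S)-d_i)$, clipped to $[-S^2,S^2]$.

For $PB$ steps, the agents run an equally weighted static average of

$$a_i=\sum_{|j|\le S^2}Z_{ij}A^{-(j+S^2+1)},$$

while the root relays its aggregated point. The totals $\sum_iZ_{ij}$ are the balanced base-$A$ digits of $\sum_ia_i$, and each agent estimates them by rounding. It takes the first $j$ that minimizes the absolute total and sets $\tilde\lambda=j/S$.

Agent $i$ is *fixed* if $\phi_i(\tilde\lambda)$ is within $S^{-1/2}$ of a limit; the nearest limit is then denoted by $\bar x_i$. Otherwise it is *free*. Define

$$(\omega_i,H_i(\lambda))=\begin{cases}(1,\ \mu(\psi_i(\lambda)-d_i)),&i\text{ free},\\(1/n,\ n\mu(\bar x_i-d_i)),&i\text{ fixed},\end{cases}\qquad G=\frac{\sum_i\omega_iH_i}{\sum_i\omega_i}.\tag{6}$$

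Each $H_i$ is nondecreasing and 1-Lipschitz.

The agents next run an equally weighted static average of the indicators of being free, again for $PB$ steps. By rounding to the nearest possible count, each agent estimates the number of free agents in each child's subtree, and hence the weights $W_u$.

**4) Multiplier search.** The root keeps a center $c_k$ and a radius $\ell_k$, starting from $(c_0,\ell_0)=(0,S)$. It also moves a probe $r(\tau)\in\mathbb H$, starting at $(0,S)$, and relays it. An agent whose relayed point is $(y,h)$ enters $(H_i(y),h)$ into a simultaneous aggregation with the weights (6). These codes use $\sigma_0=S$ and are not reset between phases.

Let $\lambda_j=c_k-\ell_k+2j\ell_k/J$ for $0\le j\le J$. Phase $k$ has three parts.

First, the probe moves at constant speed along a geodesic to $(\lambda_0,\zeta\ell_k)$ in $B$ steps, and then to $(\lambda_J,\zeta\ell_k)$ in $B$ more. At the two arrivals, agent $i$ records the first coordinates $\lambda_i^-$ and $\lambda_i^+$ of its relayed point. At the first arrival, the root records the first coordinate $\hat G_0$ of its aggregated point.

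Second, these codes pause while the agents run a layered average of

$$u_{ij}=\frac{H_i\big(\lambda_i^-+\frac jJ(\lambda_i^+-\lambda_i^-)\big)-H_i(\lambda_i^-)}{\lambda_i^+-\lambda_i^-}\in[0,1],\qquad1\le j\le J,\tag{7}$$

where $0/0=0$. From the results $\hat u_j$, the root forms $\hat G_j=\hat G_0+2\ell_k\hat u_j$.

Third, the root sets

$$(c_{k+1},\ell_{k+1})=\begin{cases}(\lambda_j,\ \ell_k/m),&\text{if }\hat G_0\le0<\hat G_J,\\(c_k,\ m\ell_k),&\text{otherwise},\end{cases}\tag{8}$$

where $j$ is the first index with $\hat G_j>0$.

> **Algorithm 1: Dispatch Over Noisy Links**
>
> **Input:** the two trees, the parameters (3), and the local data. Initially $x_i=x_i^{\min}$.
>
> **For** $P=1,2,4,\dots$:
> 1. Identify the fixed agents and the weights (6).
> 2. Run phases $k=0,\dots,P-1$ of the multiplier search.
> 3. Set $x_i=\bar x_i$ if $i$ is fixed. Otherwise set $x_i=\phi_i(\lambda_i^-)$, using the last phase. Keep this output until the next epoch ends.

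*Remark 1:* An exact simulation of a noiseless protocol needs a hub to decode all its neighbors correctly at the same time. Algorithm 1 does not need this during the search. The error measure $\chi$ contracts under (4) and is convex under (5), so a wrongly decoded neighbor counts only in proportion to its weight. This is why the degrees do not enter the exponent.

*Remark 2:* Several ingredients come from earlier work. Zooming is from [3], tree codes from [11], and their use for following a moving state from [12], [13]. Bisection on the multiplier appears in [1], many pipelined queries per network traversal in [17], and backtracking after wrong answers in [21]. What we add is the hyperbolic quantizer and its analysis through averaging and feedback.

### B. Optimality Proof

Lemmas 3 and 4 treat the links, Lemma 5 the averages, Lemma 6 the identification, and Lemma 7 the search. Theorem 1 then gives the rate, and Theorem 2 the lower bound. Assumptions 1–3 hold throughout. For a given code, $\mathcal F_\tau$ denotes the history of the whole network before its step $\tau$.

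*Lemma 3:* For every integer $M\ge2$, there is a code that sends one symbol per step from an alphabet of size at most $M$, using $O((1-2\varepsilon)^{-2}\log M)$ bits per step, with the following property. There are events $\mathcal B_{\tau,s}$, $1\le s\le\tau$, with

$$\mathbb P(\mathcal B_{\tau,s}\mid\mathcal F_{\tau-s})\le M^{-s},$$

such that $\mathcal B_{\tau,s}$ occurs whenever the earliest error in the receiver's estimate before step $\tau$ is at the symbol of step $\tau-s$.

*Proof:* See Appendix A. □

We apply Lemma 3 with $M=\max\{|\mathcal N|,\lceil2e^L\Gamma^2\rceil\}=O(\Gamma^4)$. An agent runs at most $\max\{g,2\}$ encoders at a time. One step therefore takes $O(1+g^2/C)=O(1+1/C)$ rounds.

Call $r(\tau)=(a(\tau),\sigma(\tau))$ a *reference* if

$$\sigma(0)=\sigma_0,\qquad|a(0)|\le\sigma_0,\qquad d_{\mathbb H}(r(\tau+1),r(\tau))\le\ln\Gamma.$$

Call a positive sequence $\pi(\tau)$ a *gauge* if $\pi(0)=1$ and $\pi(\tau+1)\le\Gamma\pi(\tau)$. We require $r(\tau)$, $\pi(\tau)$, and $p(\tau)$ to be $\mathcal F_\tau$-measurable, so they may depend on past noise. For a fixed gauge and horizon $T$, define the *cost*

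$$[p,r]=\max_{0\le\tau\le T}\mathbb E\big[\pi(\tau)\chi(p(\tau),r(\tau))\big]\ge1.$$

*Lemma 4:* If $p$ is forwarded and decoded as $q$, then $[q,r]\le\Gamma^3[p,r]$ for every reference $r$.

Suppose also that the points $p_i$ in (5) have references $r_i$ with a common second coordinate. If the subtree of $v$ has height $h$, then $\bar p_v$ has cost at most $\Gamma^{3h}\max_i[p_i,r_i]$ relative to the weighted mean of the $r_i$ over that subtree.

*Proof:* Put $Y_\tau=\pi(\tau)\chi(z(\tau),r(\tau))$. Lemma 2(d) and (e) give

$$\mathbb EY_{\tau+1}\le e\Gamma^2\big(e^{-L}\mathbb EY_\tau+[p,r]\big)=\tfrac12\mathbb EY_\tau+e\Gamma^2[p,r].$$

Since $Y_0\le3/2$, induction gives $\mathbb EY_\tau\le2e\Gamma^2[p,r]$ for $\tau\le T$.

If all symbols are decoded correctly, then $q(\tau)=z(\tau)$. If the earliest error is at step $\tau-s$, then $d_{\mathbb H}(q(\tau),z(\tau-s))\le sL$, because each symbol moves a point by at most $L$. By Lemma 2(d),

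$$\pi(\tau)\chi(q(\tau),r(\tau))\le Y_\tau+\sum_{s=1}^\tau\mathbf 1_{\mathcal B_{\tau,s}}(e^L\Gamma^2)^sY_{\tau-s}.$$

The variable $Y_{\tau-s}$ is $\mathcal F_{\tau-s}$-measurable. By Lemma 3, the expectation of the right side is at most

$$\sum_{s=0}^\tau2^{-s}\mathbb EY_{\tau-s}\le4e\Gamma^2[p,r]\le\Gamma^3[p,r].$$

For the second claim, (2) shows that a weighted mean of references with a common second coordinate is a reference. By Lemma 2(c), the cost of (5) is at most the largest cost of its terms. Induction on the height completes the proof. □

*Lemma 5:* Conditionally on the history at its start, a static average over a tree of height $h$ has mean absolute error at most $\Gamma^{3h-\tau}$ after $\tau$ steps. Likewise, the $J$ absolute errors of a layered average have expected sum at most $\eta$.

*Proof:* For a static average, apply Lemma 4 with $\pi\equiv1$ and $r_i=p_i$, and then Lemma 2(a).

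In a layered average, each piece therefore adds mean error at most $\Gamma^{-\Lambda}$. Errors from lower pieces enter through a convex combination, and clipping does not increase them. There are at most $D$ layers, so each index has mean error at most $D\Gamma^{-\Lambda}\le\eta/J$. □

*Lemma 6:* For each instance and all large $P$, the following hold with probability $1-O(m^{-P/2})$. The fixed agents are exactly those with $x_i^*$ at a limit, they have $\bar x_i=x_i^*$, and all weights $W_u$ are correct.

*Proof:* Rounding recovers the totals if the first average is known with error below $A^{-(2S^2+1)}/(2n)=2^{-o(P)}$. It recovers the subtree counts if the second averages are known with error below $1/(2n)$. By Lemmas 4 and 2(a), each of these at most $2n$ estimates has mean error at most $\Gamma^{6D-PB}$. Since $\Gamma^B\ge m$, Markov's inequality gives the stated probability.

Suppose all roundings are correct. For large $S$, no $Z_{ij}$ is clipped, and some grid point is within $1/S$ of $\lambda^*$. At that point, $|F|\le n/(\mu S)$. Also, $|\sum_iZ_{ij}/S-F(j/S)|\le n/(2S)$ for every $j$. Lemma 1 now gives

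$$\sum_i|\phi_i(\tilde\lambda)-x_i^*|=|F(\tilde\lambda)|\le n(1+1/\mu)/S.$$

This is $o(S^{-1/2})$, and $S^{-1/2}\to0$. The classification is therefore correct for large $S$. □

On the event of Lemma 6, the epoch outputs $x^*$ if no agent is free. Otherwise $G(\lambda^*)=0$, and the free agents carry at least half of the total weight. The difference quotients of $G$ are then at least $1/(2\kappa)$.

*Lemma 7:* Condition on an identification stage in which the conclusions of Lemma 6 hold. Suppose some agent is free and $S\ge\max_i|H_i(0)|$. Put

$$V_k=\max\{\ell_k,\ 4m^2(c_k-\lambda^*)^2/\ell_k\}.$$

Then the readings in phase $k$ satisfy $\mathbb E|\lambda_i^--\lambda^*|\le3V_0m^{-k/2}$.

*Proof:* We first bound the effect of one phase and then close the feedback loop.

*Step 1.* Let $e_k=\max_j|\hat G_j-G(\lambda_j)|$, and suppose $e_k\le\ell_k/(8\kappa m^2)$. Then $\hat G_j\le0$ implies $\lambda_j\le\lambda^*+\ell_k/(4m^2)$, and $\hat G_j>0$ implies $\lambda_j\ge\lambda^*-\ell_k/(4m^2)$.

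In the first case of (8), the grid spacing $\ell_k/(4m^2)$ gives $|c_{k+1}-\lambda^*|\le\ell_k/(2m^2)$. Hence $V_{k+1}=\ell_k/m\le V_k/m$. In the second case, $|c_k-\lambda^*|\ge\ell_k/2$. The second term then attains the maximum in both $V_k$ and $V_{k+1}$, so $V_{k+1}=V_k/m$.

For any value of $e_k$, we have $|c_{k+1}-c_k|\le\ell_k$, which gives $V_{k+1}\le(2m+8m^3)V_k\le9m^3V_k$. Combining the cases,

$$V_{k+1}\le V_k/m+72\kappa m^5V_k\,e_k/\ell_k.\tag{9}$$

*Step 2.* We check that the probe is a reference. Consecutive radii have ratio $m$ or $1/m$, and the horizontal displacement of a leg is at most three times the larger radius. By (2), the endpoints of every leg, including the first, satisfy $\chi\le6m/\zeta^2$. The leg thus has length at most $\ln(12m/\zeta^2)\le B\ln\Gamma$, as required. By Lemma 2(b) and $S\ge|H_i(0)|$, applying $H_i$ to the first coordinate of the probe also gives a reference.

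*Step 3.* Put $\pi_k=m^{k/2}V_k/V_0$. It is determined before phase $k$, and Step 1 gives $\pi_{k+1}\le m^6\pi_k$. We prove by induction that $\mathbb E\pi_k\le1$. This holds for $k=0$; assume it for all indices up to $k$.

Define a gauge by $\pi(0)=1$ and $\pi(\tau+1)=\min\{\Gamma\pi(\tau),\pi_j\}$ when probe step $\tau$ belongs to phase $j$. Since $\Gamma^B\ge m^6$, the gauge equals $\pi_j$ at both arrivals of phase $j$. Its mean is at most 1 up to the second arrival of phase $k$. With this horizon, the probe has cost 1 relative to itself.

By Lemmas 4 and 2(b), the relayed points and the root's aggregated point have cost at most $\Gamma^{6D}$. At the arrivals, the references have second coordinate $\zeta\ell_k$. Lemma 2(a) therefore gives

$$\mathbb E\big[\pi_k|\lambda_i^\pm-(c_k\pm\ell_k)|/\ell_k\big]\le\eta,\qquad\mathbb E\big[\pi_k|\hat G_0-G(\lambda_0)|/\ell_k\big]\le\eta.\tag{10}$$

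Let $\delta_i=|\lambda_i^--\lambda_0|+|\lambda_i^+-\lambda_J|$. The numerator in (7) is within $2\delta_i$ of $H_i(\lambda_j)-H_i(\lambda_0)$, and the denominator is within $\delta_i$ of $2\ell_k$. Since $u_{ij}\in[0,1]$,

$$|2\ell_ku_{ij}-(H_i(\lambda_j)-H_i(\lambda_0))|\le3\delta_i.$$

Writing $W=\sum_i\omega_i$, we obtain

$$e_k\le|\hat G_0-G(\lambda_0)|+3\sum_i\frac{\omega_i}W\delta_i+2\ell_k\sum_{j=1}^J\Big|\hat u_j-\sum_i\frac{\omega_i}Wu_{ij}\Big|.$$

By (10) and Lemma 5, $\mathbb E[\pi_ke_k/\ell_k]\le\eta+6\eta+2\eta=9\eta$. Now (9) and $m\ge4$ give

$$\mathbb E\pi_{k+1}\le m^{-1/2}+648\kappa m^{11/2}\eta=2m^{-1/2}\le1,$$

which completes the induction.

Finally, $\ell_k\le V_k$ and $|c_k-\lambda^*|\le V_k$. Hence $|\lambda_i^--\lambda^*|\le V_k(2+|\lambda_i^--\lambda_0|/\ell_k)$. Taking expectations and using (10) proves the lemma. □

*Theorem 1:* Let Assumptions 1–3 hold and $b\ge1$. The outputs of Algorithm 1 always respect the capacity limits. For every instance, $\|x(t)-x^*\|_1=O(2^{-Rt})$ in mean and almost surely, where

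$$R=\gamma\,\frac{\min\{1,C\}\,\log(2C_+D)}{D+\sqrt{D/C_+}\,\log\kappa}\tag{11}$$

and $\gamma>0$ is an absolute constant. In the almost sure bound, the prefactor is random.

*Proof:* The outputs respect the limits by construction, so the error is bounded even when identification fails. Each $\phi_i$ is $1/\mu$-Lipschitz, and $V_0=O(S)$. Lemmas 6 and 7 thus show that an epoch with $P$ phases ends with mean error $O(P^{1/3}m^{-P/2})$.

Including identification, an epoch takes $4B+4\Lambda(\lceil D/\Lambda\rceil+\lceil J/g\rceil)$ steps per phase. From (3),

$$J/g=O(\sqrt D),\qquad\Lambda=O\big(\log(2D)+g^{-1}\log\kappa\big).$$

Since $\sqrt D\log(2D)=O(D)$, the epoch lasts $PT_{\rm ph}$ rounds, where

$$T_{\rm ph}=O\Big((1+1/C)\big(D+\sqrt{D/C_+}\,\log\kappa\big)\Big).$$

At any round $t\ge T_{\rm ph}$, the last completed epoch has $P>t/(4T_{\rm ph})$. The mean error is therefore $O(m^{-t/(9T_{\rm ph})})$. Markov's inequality and the Borel–Cantelli lemma give $O(m^{-t/(10T_{\rm ph})})$ almost surely. Since $\log m\ge\frac14\log(2C_+D)$, this proves (11). □

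*Remark 3:* The factor $\xi$ in [8] exceeds the spectral radius of a nonnegative comparison matrix. By [8, (9) and (11)], the second diagonal entry of that matrix exceeds $\kappa/(\kappa+1)$. The exponent guaranteed there is thus below $\log(1+1/\kappa)$, however many levels are used. That analysis also invokes strong convexity of the local dual functions, which fails globally when the limits are finite, because $\phi_i$ is bounded. The proof above does not use this property.

*Theorem 2:* Let Assumption 1 hold and $\kappa>1$. Let all bits be flipped independently with probability $\varepsilon\in[0,1/2)$. Put

$$\theta=\frac{\kappa-1}{\kappa+1},\qquad I=\max\{1,\min\{b,\Delta C\}\},\qquad\bar R=\frac4D\log\frac{2064\,DI}{\theta}.$$

There are a constant $\gamma'>0$, independent of $t$, and a random instance satisfying Assumption 2 such that every algorithm, randomized or not, has

$$\mathbb P\big(\|x(t)-x^*\|_1\ge\gamma'2^{-\bar Rt}\big)\ge\tfrac12\qquad\text{for all }t.\tag{12}$$

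Consequently, for each algorithm there is one fixed instance on which no bound $O(2^{-Rt})$ with $R>\bar R$ holds, either almost surely or in mean.

*Proof:* See Appendix B. □

Let $R^*$ be the supremum of the exponents that a single algorithm attains in mean for all instances and noise processes satisfying Assumptions 2 and 3.

*Corollary 1:* Fix $\kappa>1$ and $\varepsilon\in[0,1/2)$. For every strongly connected digraph and every $b\ge1$,

$$R^*=\Theta\big(\log(2bD)/D\big),$$

with constants depending only on $\kappa$ and $\varepsilon$. If $C\ge1$, then also $R^*=\Theta(\log(2CD)/D)$, with constants depending only on $\kappa$ and $\Delta$.

*Proof:* Combine Theorems 1 and 2. Use $I\le b$ for the first claim and $I\le\Delta C$ for the second. □

## IV. Examples

The following examples are consequences of the theorems. No numerical experiments are reported.

*Example 1:* Consider a star with two-way links, $b=1$, $\varepsilon=0.1$, and fixed $\kappa>1$. By Theorem 2, the exponent of any noiseless method is bounded independently of $n$. Protecting such a method with the general simulation of [15] thus guarantees an exponent of only $O(1/\log n)$. Theorem 1 gives a positive exponent independent of $n$, although about a tenth of the bits reaching the hub may be wrong in every round.

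*Example 2:* On a directed ring, $D=n-1$ and $\Delta=1$. For fixed $\kappa>1$ and $\varepsilon<1/2$, the best exponent with one-bit words is $\Theta((\log n)/n)$. For $C\ge1$, it is $\Theta(\log(Cn)/n)$. On this class of costs, longer words therefore help only logarithmically.

## V. Conclusion

For strongly convex smooth costs on a known strongly connected digraph, dispatch converges linearly with one-bit broadcasts at every flip probability below one half. For a fixed noise level and a fixed $\kappa>1$, the optimal exponent is of order $\log(2bD)/D$ on every such network.

Several questions remain open. The prefactor can be large when an optimal output is close to a limit without attaining it. The dependence on $\kappa$, and on $C$ when $C<1$, is not shown to be optimal. The lower bound uses costs whose gradients are merely Lipschitz and does not apply to quadratic costs. Efficient decoding and changing networks also need further work.

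## Appendix

### A. Proof of Lemma 3

The outer code is Schulman's convolutional tree code [11]. Choose a prime $Q\in(64M^2,128M^2]$, and identify the symbols with $1,\dots,M$ in $\mathbb F_Q$. For inputs $a_0,a_1,\dots$, the code symbol of step $\tau$ is $\sum_{j\le\tau}\beta_{\tau-j}a_j$.

Choose the $\beta_j$ independently and uniformly. There are at most $(2M)^s$ input difference patterns of length $s$ with a nonzero first entry. For each, the $s$ output differences are independent and uniform, because they are an invertible triangular function of $\beta_0,\dots,\beta_{s-1}$. At least half of them vanish with probability at most $2^sQ^{-s/2}$.

Since $\sum_{s\ge1}(4M/\sqrt Q)^s<1$, we can fix coefficients for which this never happens. Two code sequences then differ in more than half of the first $s$ positions from the point where their inputs diverge, for every $s$.

The receiver chooses an input sequence whose code sequence is nearest to the received one in Hamming distance. If its earliest error is at step $\tau-s$, the triangle inequality shows that at least $s/4$ of the last $s$ code symbols were received wrongly.

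Each code symbol is sent with a binary block code of relative distance at least $1/4$ and length $l=O(\log M)$, chosen so that $e^{-l/128}\le(2M)^{-4}$. Such a code exists by the Gilbert–Varshamov bound. Each bit of the block is repeated $\lceil6(1-2\varepsilon)^{-2}\rceil$ times and decoded by majority.

Call a repetition group *bad* if at least half of its bits are flipped. Call a block *bad* if at least $l/8$ of its groups are bad. A block that is not bad is decoded correctly. Let $\mathcal B_{\tau,s}$ be the event that at least $s/4$ of the last $s$ blocks are bad.

For independent flips of probability $\varepsilon$, Hoeffding's inequality shows that a group is bad with probability at most $e^{-3}<1/16$. A second application shows that a block is bad with probability at most $e^{-l/128}$. Hence $\mathcal B_{\tau,s}$ has probability at most $2^s(2M)^{-s}=M^{-s}$.

Under Assumption 3, and given $\mathcal F_{\tau-s}$, the later flips on the link are stochastically dominated by independent flips of probability $\varepsilon$. The event $\mathcal B_{\tau,s}$ is increasing in these flips, so the same bound holds. □

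### B. Proof of Theorem 2

The proof hides a chain of pointers in the costs of two distant agents. Nested instances for curve crossing appear in [18], [19], and pointer chasing gives network lower bounds in [22]. The marking procedure adapts the density-restoring method of [23], as applied to pointer chasing in [24]. Symbols introduced here are local to this proof.

*Step 1: The instance.* Choose agents $v_0,v_1$ with $\operatorname{dist}(v_0,v_1)=D$, and write $v_r=v_{r\bmod2}$. Put $N=\lceil128DI\rceil$ and $\rho=\theta/(16N)$.

Consider the tree of finite words $w$ over $\{1,\dots,N\}$. Node $w$ has level $|w|$ and belongs to agent $v_{|w|}$. It holds an independent uniform pointer $X_w\in\{1,\dots,N\}$. The *true path* starts at the empty word and goes from $w$ to $wX_w$.

Define centers and intervals by

$$c_\emptyset=0,\qquad c_{wj}=c_w+4j\rho^{|w|+1},\qquad K_w=[c_w-\rho^{|w|},c_w+\rho^{|w|}].$$

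The intervals of the children of $w$ are disjoint and lie in the middle half of $K_w$. Let $\Pi(y)=\max\{0,\min\{1,2-2|y|\}\}$ and $\alpha=(1/\mu+1/\nu)/2$. For $v\in\{v_0,v_1\}$, set

$$\psi_v(\lambda)=\alpha\Big(\lambda-\sum_{w\text{ belonging to }v}8X_w\rho^{|w|+1}\,\Pi\big((\lambda-c_w)/\rho^{|w|}\big)\Big).$$

The series converges uniformly. Each term has slope at most $16N\rho=\theta$ in absolute value, and the sloping parts of different terms have disjoint interiors. The difference quotients of $\psi_v$ therefore lie in $[\alpha(1-\theta),\alpha(1+\theta)]=[1/\nu,1/\mu]$.

Let $f_v$ be an antiderivative of $\psi_v^{-1}$, with limits $\pm2\alpha$. Give every other agent the cost $\mu x^2/2+x$ and the limits $[0,1]$. Set all demands to zero. Assumption 2 holds.

Let $\lambda^*=\sum_w4X_w\rho^{|w|+1}\in[0,1/2]$, where the sum runs over the true path. This point lies in the middle half of $K_w$ for each $w$ on the path, and in no other $K_w$. The two series at $\lambda^*$ therefore add up to $2\lambda^*$, so $\psi_{v_0}(\lambda^*)+\psi_{v_1}(\lambda^*)=0$. Both values are inside the limits, and all other agents have $\phi_i(\lambda^*)=0$. By Lemma 1, $x_v^*=\psi_v(\lambda^*)$ for $v\in\{v_0,v_1\}$.

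*Step 2: An observer.* Fix $t$ and put $k=2\lfloor t/D\rfloor+1$. Define $T_{-1}=T_0=0$ and $T_{r+1}=T_r+\operatorname{dist}(v_r,v_{r+1})$. Then $T_{k+1}>t$ and $T_{r+1}-T_{r-1}\le2D$.

Condition on all random seeds, all pointers at levels greater than $2k$, and the noise on all links that do not leave $v_0$ or $v_1$. From now on, "node" means a node of level at most $2k$. The *footprint* of an agent in a round is the tuple of words that its out-neighbors receive from it.

Influence travels one link per round. Hence, in any round before $T_{r+1}$, the word and output of $v_{r+1}$ are determined by its own pointers, its own earlier footprints, and the footprints of $v_r$ before round $T_r$.

An observer learns about the pointers and marks some nodes whose pointers it knows. In stage $r=0,\dots,k$, it performs three operations.

1. It reads, in order, the footprints of $v_{r+1}$ in rounds $T_{r-1},\dots,T_{r+1}-1$.
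2. It follows the true path from $w_{r-1}$, or from the empty word if $r=0$. It reads and marks each unmarked node of $v_{r+1}$ that it meets, and halts at the first unmarked node of $v_r$. This node is $w_r$. If the walk passes level $2k$, the whole procedure *aborts*.
3. While some unmarked node $w$ of $v_{r+1}$ has a value $j$ of posterior probability greater than $8/N$, it asks whether $X_w=j$. If so, it marks $w$, and we call $w$ *caught*.

Operation 3 terminates, because each question marks a node or excludes one value.

Given the observer's history, the likelihood of each observation in stage $r$ depends only on the pointers of $v_{r+1}$. The two agents' pointer collections therefore remain conditionally independent, and the posterior of those of $v_r$ does not change in stage $r$. By operation 3 of the preceding stage, or by uniformity if $r=0$,

$$\mathbb P(X_{w_r}=j\mid\text{history at the end of stage }r)\le8/N\quad\text{for all }j.\tag{13}$$

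*Step 3: Few nodes are caught.* Let

$$Z=(\text{number of unmarked nodes})\log N-(\text{entropy of the posterior of the pointers}).$$

Initially $Z=0$, and always $Z\ge0$. Let $h_2$ be the binary entropy function.

Reading a footprint raises $Z$ in expectation by its conditional mutual information with the pointers. This is at most $b$, the length of the sent word. It is also at most $\Delta b(1-h_2(\varepsilon))\le\Delta C$, since $h_2(\varepsilon)\ge4\varepsilon(1-\varepsilon)$. The expected increase is thus at most $I$.

Reading and marking a pointer does not raise $Z$ in expectation. A question with success probability $q>8/N$ changes $Z$ in expectation by

$$h_2(q)-q\log N\le q\log\frac e{qN}\le-q.$$

At most $2D(k+1)$ footprints are read. The expected number of caught nodes is therefore at most $2DI(k+1)$.

*Step 4: The path is revealed slowly.* A node caught in stage $r$ is neither $w_r$ nor an ancestor of $w_r$. It can lie on the true path only if it is a descendant of $w_r$ and $X_{w_r}$ takes one particular value. Let $U$ be the number of caught nodes on the true path. By (13),

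$$\mathbb EU\le\frac8N\,2DI(k+1)\le\frac{k+1}8.$$

In stage $r\ge1$, the walk advances at most one level plus two levels for each caught node of $v_r$ that it passes. An abort therefore requires $k+2U\ge2k+1$. By Markov's inequality, this has probability at most $1/4$.

Suppose there is no abort, and let $v=v_{k+1}$. Since $t<T_{k+1}$, the number $\hat\lambda=\nabla f_v(x_v(t))$ is determined by the history and the pointers of $v$. It is thus conditionally independent of $X_{w_k}$.

Put $s=\rho^{|w_k|+1}\ge\rho^{2k+1}$. The centers of the children of $w_k$ are $4s$ apart, and $\lambda^*$ is within $s$ of the center selected by $X_{w_k}$. Given $\hat\lambda$, the inequality $|\hat\lambda-\lambda^*|<s$ is possible for at most one value of $X_{w_k}$. By (13), it has conditional probability at most $8/N\le1/16$.

With probability at least $1-\frac14-\frac1{16}>\frac12$, we conclude that

$$|x_v(t)-x_v^*|\ge|\hat\lambda-\lambda^*|/\nu\ge\rho^{2k+1}/\nu\ge\rho^{4t/D+3}/\nu.$$

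Since $1/\rho\le2064DI/\theta$, this proves (12) with $\gamma'=\rho^3/\nu$.

*Step 5: One fixed instance.* The distribution of the instance does not depend on $t$. By the reverse Fatou lemma, the event in (12) occurs for infinitely many $t$ with probability at least $1/2$. By Fubini's theorem, the same holds for some fixed instance. This excludes an almost sure bound with $R>\bar R$. A mean bound with such an $R$ would give an almost sure bound with every smaller exponent, by the Borel–Cantelli lemma, so it is excluded too. □

## References

[1] H. Xing, Y. Mou, M. Fu, and Z. Lin, "Distributed bisection method for economic power dispatch in smart grid," *IEEE Trans. Power Syst.*, vol. 30, no. 6, 2015.

[2] J. Zhang, K. You, and K. Cai, "Distributed dual gradient tracking for resource allocation in unbalanced networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, no. 7, 2000.

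[4] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163.

[5] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304.

[6] Y. Xiong, L. Wu, K. You, and L. Xie, "Quantized distributed gradient tracking algorithm with linear convergence in directed networks," arXiv:2104.03649.

[7] A. I. Rikos, W. Jiang, T. Charalambous, and K. H. Johansson, "Distributed optimization with finite bit adaptive quantization for efficient communication and precision enhancement," in *Proc. IEEE CDC*, 2024.

[8] X. Shi, C. Sun, and C. Mu, "Distributed economic dispatch algorithm with quantized communication mechanism," *IEEE Trans. Autom. Sci. Eng.*, 2025, doi: 10.1109/TASE.2024.3487214.

[9] M. Doostmohammadian and S. Pequito, "Low-bit distributed constrained optimization with application to optimal scheduling and allocation," arXiv:2610.24431.

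[10] S. Pu, "A robust gradient tracking method for distributed optimization over directed networks," in *Proc. IEEE CDC*, 2020.

[11] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[12] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link—Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

[13] R. Ostrovsky, Y. Rabani, and L. J. Schulman, "Error-correcting codes for automatic control," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[14] R. Carli, G. Como, P. Frasca, and F. Garin, "Distributed averaging on digital erasure networks," *Automatica*, vol. 47, no. 1, 2011.

[15] S. Rajagopalan and L. J. Schulman, "A coding theorem for distributed computation," in *Proc. ACM STOC*, 1994.

[16] M. Braverman, K. Efremenko, R. Gelles, and B. Haeupler, "Constant-rate coding for multiparty interactive communication is impossible," in *Proc. ACM STOC*, 2016.

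[17] F. Kuhn, T. Locher, and R. Wattenhofer, "Tight bounds for distributed selection," in *Proc. ACM SPAA*, 2007.

[18] S. Brânzei and N. Nisan, "Communication complexity of cake cutting," arXiv:1709.09876.

[19] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," arXiv:1903.05617.

[20] A. F. Beardon, *The Geometry of Discrete Groups*. Springer, 1983.

[21] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, no. 5, 1994.

[22] D. Nanongkai, A. Das Sarma, and G. Pandurangan, "A tight unconditional lower bound on distributed random walk computation," in *Proc. ACM PODC*, 2011.

[23] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," in *Proc. IEEE FOCS*, 2017.

[24] X. Mao, G. Yang, and J. Zhang, "Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing," arXiv:2411.10996.
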